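\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}{\noindent{\sc proof.}}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\nnz}{\operatorname{nnz}}

\title{Deterministic nuclear-norm low-rank approximation\\ in almost input-sparsity time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized algorithms find a rank-$r$ approximation of $A\in\R^{m\times n}$, $m\geq n$, with little more than constant work per nonzero entry, plus a term that is linear in $m$. The standard deterministic algorithms cost $O(mnr)$. We show that in the nuclear norm, randomness saves only a subpolynomial factor over the benchmark $\nnz(A)+mr^2$. For fixed $\epsilon>0$ we give a deterministic single-pass algorithm that uses
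$m^{o(1)}(\nnz(A)+mr^2\log(2/\tau))$
operations and, for every $A$, returns a matrix of rank at most $r$ whose nuclear-norm error is at most $1+\epsilon$ times the optimum, plus $\tau\|A\|_*$. Fast matrix multiplication is not used. The algorithm keeps a linear sketch of $m^{1+o(1)}r$ numbers, equivalent to a list of generalized Nystr\"om core matrices, and a change to one entry of $A$ costs $m^{o(1)}$ operations whatever the rank. It is numerically stable when the unit roundoff is polynomially small in $m$. The $m^{o(1)}$ factors are large, so the result concerns complexity rather than practical speed.
\end{abstract}

\section{Introduction}
A rank-$r$ approximation to $A\in\R^{m\times n}$, $m\geq n$, can be computed by a pivoted QR factorization in about $mnr$ operations. Randomization removes the factor $r$ from this count. With a fast random transform the randomized SVD costs $O(mn\log n+mr^2)$~\cite{HMT}, and with a sparse random sketch the cost becomes $O(\nnz(A))+m\,\mathrm{poly}(r)$~\cite{CW17}, known as input-sparsity time.

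Our starting point is the generalized Nystr\"om (GN) approximant~\cite{CW09,Nak,TYUC}
\begin{equation}\label{eq:gn}
A\approx AX(Y^T\!AX)^\dagger Y^T\!A,
\end{equation}
in which $X,Y$ are random matrices with $O(r)$ columns, and the small matrix $Y^T\!AX$ is called the core. Nakatsukasa~\cite{Nak} showed that~\eqref{eq:gn} combines near-optimal accuracy and cost with a single pass over the data and cheap updates, and that a truncated version is numerically stable.

All of this depends on $A$ being independent of $X$ and $Y$. For any fixed $X$ with fewer than $n$ columns there is a rank-one matrix with $AX=0$, and for it~\eqref{eq:gn} returns zero. Independence is lost when updates to $A$ are based on earlier outputs. The fact that rounding errors depend on $X,Y$ is also one of the obstacles in the stability analysis of~\cite[\S 4.2]{Nak}. This raises two questions.
\begin{itemize}
\item Is randomness needed to remove the factor $r$ from the cost $mnr$, or from $\nnz(A)r$?
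\item Can a method that is correct for every input also be single-pass, cheap to update and numerically stable?
\end{itemize}

When the error is measured in the nuclear norm, and up to factors $m^{o(1)}$, the answers are no and yes. We describe an algorithm, the \emph{deterministic core method}, whose output $\hat A$ has rank at most $r$ and satisfies
\[
\|A-\hat A\|_*\leq(1+\epsilon)\|A-A_r\|_*+\tau\|A\|_*\qquad\text{for every }A.
\]
For fixed $\epsilon$ and $\tau=m^{-O(1)}$ it costs
\begin{equation}\label{eq:headline}
m^{o(1)}\big(\nnz(A)+mr^2\big)
\end{equation}
operations; Theorem~\ref{thm:main} is the precise statement. For a dense $n\times n$ matrix and $r=\sqrt n$ this is $n^{2+o(1)}$, against $n^{2.5}$ for pivoted QR.

The method discards $AX$ and $Y^T\!A$, and keeps about $m/r$ cores for an explicit list of sketch matrices. That these cores contain enough information follows by adapting known constructions of norm embeddings and extractors. This alone does not give a fast algorithm, for two reasons. First, the sketch matrices are dense, so one entry of $A$ typically affects every core. We show that after an orthogonal change of variables it affects only $m^{o(1)}$ stored numbers. Second, recovery algorithms need truncated SVDs of $m\times m$ matrices of full rank, and computing these quickly without randomness is the problem we started with. We avoid them by arranging the cores in a tree, in which every matrix that arises has low rank and known factors.

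The method falls short of GN in three respects. Its relative error bound is in the nuclear norm; no deterministic linear sketch of comparable size can give one in the Frobenius norm when $r\ll n$ (Proposition~\ref{prop:lower}). The second term of~\eqref{eq:headline} is $mr^2$, as in the randomized SVD, whereas GN has $r^3$. Finally, the factor $m^{o(1)}$ is too large for the method to be competitive at realistic sizes, and we report no experiments.

\emph{Notation}.
We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The Ky Fan norm $\|\cdot\|_{(k)}$ is the sum of the $k$ largest singular values. A norm without subscript is any unitarily invariant norm with $\|e_1e_1^T\|=1$. The rank-$r$ truncated SVD of $A$ is $A_r$ or $[A]_r$, and $\langle A,B\rangle=\tr A^TB$. The symbol $\E$ denotes an average over a finite set; nothing in the algorithm is random. Logarithms $\log$ have base two. Coordinates of $\R^{2^\mu}$ are indexed by $\F_2^\mu$, which we identify linearly with the field $\F_{2^\mu}$, and $\Tr$ is the trace from such a field to $\F_2$. An operation is an arithmetic operation, an evaluation of an elementary function, or an operation on an index word. As is customary, the SVD of a $p\times k$ matrix is counted as $O(pk^2)$ operations; Section~\ref{sec:stability} allows it to be inexact.

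\section{The deterministic core method}\label{sec:method}
Assume $m\geq4$ and $0<\epsilon\leq1$, and put $\nu=\lceil\log m\rceil$. We pad $A$ with zeros to size $p_0\times p_0$, where $p_0=2^\nu$. This does not change $\nnz(A)$.

\subsection{The sketch}\label{sec:sketch}
We first define a list of subsampled Hadamard transforms that reduce the dimension from $p=2^\mu$ to $p/2^t$. It depends on a power of two $q\geq2$, and we set $Q=2^{q/2}$. Let $H$ be the orthogonal Hadamard matrix, $H_{wx}=p^{-1/2}(-1)^{w\cdot x}$.

\emph{Signs.} For $a$ in a fixed set of $Q$ elements of $\F_{2^\mu}$, let $D_a$ be the diagonal matrix with entries $(-1)^{\Tr(ax^3)}$.

\emph{Subsamples.} Write $x=(x',y)\in\F_2^t\times\F_2^{\mu-t}$. A string $g$ of $q$ bits, read as a pair $(\alpha,\zeta)\in\F_Q^2$, defines the linear functional
\[
c_g(y)=\Tr\Big(\zeta\sum_l y_l\alpha^{l-1}\Big).
\]
Identify the digits $0,\dots,q-1$ with $\F_q$, sending $0$ to $0$. For $1\leq i\leq t$, let $\pi_i$ be the polynomial over $\F_q$ whose coefficients, starting with the constant term, are the base-$q$ digits of $i-1$, starting with the least significant. Let $\mathcal G_i\subset\F_q^2$ be its graph. For an array $s$ of bits indexed by $\F_q^2$, let $g_i(s)$ be the $q$ bits of $s$ on $\mathcal G_i$. Define $\phi_s(x)\in\F_2^t$ by
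\[
\phi_s(x)_i=x_i'+c_{g_i(s)}(y),
\]
and let $\Pi_s$ be the permutation matrix that sends $e_x$ to $e_{(\phi_s(x),y)}$.

There are $J=Q2^{q^2}$ pairs $(a,s)$. The list consists of the $N=2^tJ$ matrices $X_j\in\R^{p\times p/2^t}$ given by
\begin{equation}\label{eq:X}
W_{a,s}=\Pi_sHD_a,\qquad X_j^T=2^{t/2}(e_z^T\otimes I)W_{a,s},\qquad j=(a,s,z),\quad z\in\F_2^t.
\end{equation}
Since each $W_{a,s}$ is orthogonal,
\begin{equation}\label{eq:iso}
\E_jX_jX_j^T=I.
\end{equation}

We apply such lists repeatedly, with $p_\ell=p_{\ell-1}/2^{t_\ell}$ at level $\ell$. Given a bound $\bar h$ on the number of levels, set
\begin{equation}\label{eq:param}
\eta=\frac{\epsilon}{10\cdot5^{\bar h}},\qquad
q=\text{the least power of two with }2^{q/2}\geq\nu^2(\nu+2)(6/\eta)^4 .
\end{equation}
Let $b_0$ be the least power of two with $b_0\geq8r2^q$, and let $\lambda_\ell=\log(p_\ell/b_0)$. We consider two schedules:
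\begin{enumerate}
\item[(a)] $\bar h=\lceil\nu^{1/4}\rceil$ and $t_\ell=\lceil\nu^{3/4}\rceil$;
\item[(b)] $\bar h=\lceil(4/\gamma)\ln\nu\rceil$ and $t_\ell=\lfloor\gamma\lambda_{\ell-1}/2\rfloor$, for a fixed $0<\gamma\leq1/7$.
\end{enumerate}
Levels are added as long as $1\leq t_\ell\leq\lambda_{\ell-1}/14$. Let $h$ be their number, and $b=p_h$. Then $h\leq\bar h$. This is clear for (a). For (b) we have $t_\ell\geq\gamma\lambda_{\ell-1}/4$, so $1\leq\lambda_h\leq\nu e^{-\gamma h/4}$ if $h\geq1$. If $h\geq1$ we also have
\begin{equation}\label{eq:room}
p_{\ell-1}\geq8r\,2^{14t_\ell+q}\quad(1\leq\ell\leq h),\qquad b\geq b_0\geq r/\eta .
\end{equation}

A \emph{node} at level $\ell$ is a sequence $v=(j_1,\dots,j_\ell)$ of indices from the first $\ell$ lists, and its children are the nodes $(v,j)$. We put $X_v=X_{j_1}\cdots X_{j_\ell}\in\R^{p_0\times p_\ell}$, with $X_v=I$ at the root. The sketch of $A$ is the collection of $b\times b$ cores $X_v^TAX_v$ at the leaves, the nodes of level $h$. It is stored in an equivalent form described in Section~\ref{sec:sparse}. When $h=0$ the sketch is $A$ itself.

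\subsection{Reconstruction}
Suppose we have low-rank estimates $C_j$ of the matrices $X_j^TEX_j$, for one list~\eqref{eq:X} and an unknown $E\in\R^{p\times p}$. Algorithm~\ref{alg:merge} merges them into an estimate of $E$ by roughly minimizing the convex function
\begin{equation}\label{eq:Phi}
\Phi(Z)=\E_j\|X_j^TZX_j-C_j\|_{(r)}+\eta\|Z\|_* .
\end{equation}
Because of the Ky Fan norm, each step increases the rank by at most $Nr$. All matrices are kept in factored form.

\begin{algorithm}[H]
\caption{Merge: given $C_1,\dots,C_N$ of rank at most $b$, find a $p\times p$ estimate of rank at most $b$.}\label{alg:merge}
\begin{algorithmic}[1]
\STATE Set $\beta=\Phi(0)/\eta$, $\theta=\eta^2/16$, $T=\lceil64\eta^{-4}\ln(2p)\rceil$ and $B_0=0$. If $\beta=0$, return $0$.
\FOR{$i=0,\dots,T-1$}
\STATE Compute a thin SVD $B_i=U\Sigma V^T$ (with no columns if $i=0$), and set
\[Z_i=\beta\,U\sinh(\Sigma)V^T\big/\big(p+\tr(\cosh\Sigma-I)\big).\]
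\STATE For each $j$ compute a thin SVD of $X_j^TZ_iX_j-C_j$. Set $S_j=U_jV_j^T$, where $U_j,V_j$ hold the leading $r$ singular vectors (all of them, if there are fewer).
\STATE Set $B_{i+1}=U(\Sigma-\theta\eta I)V^T-\theta\,\E_jX_jS_jX_j^T$.
\ENDFOR
\STATE Return $[Z_i]_b$ for an $i$ that minimizes $\Phi(Z_i)$.
\end{algorithmic}
\end{algorithm}

A sweep of merges from the leaves to the root gives a crude approximation. Since the sketch is linear, it can be improved by iterative refinement without revisiting $A$.

\begin{algorithm}[H]
\caption{Deterministic core method: given $A$, $r$, $\epsilon$ and $0<\tau<1$, find $\hat A\approx A$ of rank at most $r$.}\label{alg:main}
\begin{algorithmic}[1]
\STATE In one pass over $A$, compute the cores $X_v^TAX_v$ at the leaves. Set $\hat A^{(0)}=0$.
\FOR{$i=0,\dots,\lceil\log(1/\tau)\rceil-1$}
\STATE At each leaf set $C_v=X_v^TAX_v-X_v^T\hat A^{(i)}X_v$.
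\STATE For $\ell=h-1,\dots,0$ and each node $v$ at level $\ell$, let $C_v$ be the merge of the $C_{(v,j)}$.
\STATE Set $\hat A^{(i+1)}=[\hat A^{(i)}+C_{\rm root}]_r$.
\ENDFOR
\STATE Return the SVD of the leading $m\times n$ block $\hat A$ of the last iterate.
\end{algorithmic}
\end{algorithm}

\subsection{Properties of the method}
\begin{theorem}\label{thm:main}
Let $m\geq n\geq r\geq1$, $m\geq4$, $0<\epsilon\leq1$ and $0<\tau<1$. For every $A\in\R^{m\times n}$, Algorithm~\ref{alg:main} in exact arithmetic returns a matrix $\hat A$ of rank at most $r$ such that
\begin{equation}\label{eq:main}
\|A-\hat A\|\leq\|A-A_r\|+\epsilon\|A-A_r\|_*+\tau\|A\|_*
\end{equation}
in every normalized unitarily invariant norm. The sketch is linear in $A$, consists of at most $\Lambda mr$ numbers, and is initialized in $\Lambda mr$ operations. A change to one entry of $A$ is processed in $\Lambda$ operations. The total cost is at most
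\[
\Lambda\nnz(A)+\Lambda\Gamma\,mr^2\log(2/\tau),
\]
where, for the two schedules,
\begin{enumerate}
\item[\rm(a)] $\log\Lambda=O\big(\log^{3/4}m+\log^{1/4}m\,\log^2(1/\epsilon)\big)$ and $\Gamma=1$;
\item[\rm(b)] $\log\Lambda=O_\gamma\big(\log\log m\cdot\log^2(\epsilon^{-1}\log m)\big)$ and $\Gamma=(m/r)^\gamma$.
\end{enumerate}
\end{theorem}

Schedule (a) gives~\eqref{eq:headline}. For fixed $\epsilon$, schedule (b) lowers the work per entry to $2^{O((\log\log m)^3)}$, at the price of a small power of $m/r$ in the reconstruction. If the singular values after the $r$th decay geometrically, then $\|A-A_r\|_*=O(\sigma_{r+1}(A))$, and~\eqref{eq:main} is near-optimal in the spectral and Frobenius norms as well.

The error bound is proved in Section~\ref{sec:accuracy}, and the costs in Section~\ref{sec:implementation}. Rounding errors are treated in Section~\ref{sec:stability}.

\subsection{Near-optimal complexity}
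Every nonzero entry has to be read, so~\eqref{eq:headline} is optimal up to $m^{o(1)}$ when $mr^2\leq\nnz(A)$. The next statement, a matrix version of an argument of Cohen, Dahmen and DeVore~\cite{CDD}, explains the size of the sketch and the role of the nuclear norm.

\begin{proposition}\label{prop:lower}
Let $\|\cdot\|$ be the Schatten $\alpha$-norm, $1\leq\alpha\leq2$. Suppose that $\hat A$ is a function of $M$ fixed linear measurements of $A$, and $\|A-\hat A\|\leq C\|A-A_r\|$ for all $A\in\R^{m\times n}$. Then $M\geq mr(n/r)^{2-2/\alpha}/(C+1)^2$.
\end{proposition}
\begin{proof}
Let $\mathcal P$ be the orthogonal projector onto the span of the measurement matrices. Consider the matrices $L$ whose nonzeros are $r$ entries $\pm1$ in distinct rows and columns. The average of $\|\mathcal PL\|_F^2$ over them is at most $rM/(mn)$, so one of them has $\|\mathcal PL\|\leq n^{1/\alpha-1/2}\sqrt{rM/(mn)}$. The matrix $A=L-\mathcal PL$ has the same measurements as the zero matrix, so $\hat A=0$. Hence $r^{1/\alpha}-\|\mathcal PL\|\leq\|A\|\leq C\|\mathcal PL\|$, which gives the claim.
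\end{proof}

Thus $\Omega(mr)$ numbers are needed in the nuclear norm, and $\Omega(mn)$ in the Frobenius norm. This says nothing about nonlinear algorithms. We do not know whether one of them attains~\eqref{eq:headline} deterministically with relative Frobenius error for all matrices.

\subsection{Related studies}
Table~\ref{tab} compares the main approaches; see~\cite{EKN} for a recent survey of the randomized ones. Li and Woodruff~\cite{LW} give randomized input-sparsity algorithms in Schatten norms, including the nuclear norm. The main deterministic methods are rank-revealing QR~\cite{GE} and Frequent Directions~\cite{FD}. Fast matrix multiplication can reduce the factor $r$ in the latter to a smaller power of $r$. We are not aware of a published deterministic algorithm with a relative error bound and almost linear cost when $r$ is a power of $n$, even for dense matrices.

\begin{table}[htbp]
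\centering\small
\caption{Algorithms for rank-$r$ approximation, with $m\geq n$ and $\epsilon$ fixed. $\tilde O$ hides logarithms. In the last row $\tau=m^{-O(1)}$.}\label{tab}
\begin{tabular}{l|c|c|l}
 & random? & cost & error factor\\\hline
Rank-revealing QR~\cite{GE} & no & $\tilde O(mnr)$ & polynomial, spectral\\
Frequent Directions~\cite{FD} & no & $O(mnr)$ & $1+\epsilon$, Frobenius\\
Forbes--Shpilka~\cite{FS}, $m=n$ & no & $O(n^2r+nr^3)$ & exact rank only\\
GN~\cite{Nak} & yes & $O(mn\log n+r^3)$ & constant, Frobenius\\
Clarkson--Woodruff~\cite{CW17} & yes & $O(\nnz(A))+m\,\mathrm{poly}(r)$ & $1+\epsilon$, Frobenius\\
This paper & no & $m^{o(1)}(\nnz(A)+mr^2)$ & $1+\epsilon$, nuclear; see~\eqref{eq:main}
\end{tabular}
\end{table}

The closest earlier result is that of Forbes and Shpilka~\cite{FS}. They recover an $n\times n$ matrix of rank at most $r$ from $4nr$ explicit noiseless measurements, and leave stability under noise open. Stable recovery of all low-rank matrices by convex optimization is known for random measurements~\cite{RFP}, including random Pauli measurements~\cite{Liu}. For sparse vectors, the analogue of~\eqref{eq:main} is the $\ell_1/\ell_1$ guarantee obtained from expander graphs~\cite{BGIKS}.

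Several of our tools are borrowed. Alternating unbiased bases with extractors is due to Indyk~\cite{Indyk}, and was developed by Fawzi, Hayden and Sen~\cite{FHS}. The map $\phi_s$ is a form of Trevisan's extractor~\cite{Trevisan}, built from the designs of~\cite{HR} and the small-bias functionals of~\cite{AGHP}. In the language of~\cite{BFW}, Lemma~\ref{lem:embed} concerns a quantum-to-classical extractor. Its proof adapts the arguments of~\cite{DPVR,FeS}, and we give it in full because the fast algorithm depends on the algebraic form of~\eqref{eq:X}. The iteration in Algorithm~\ref{alg:merge} is matrix multiplicative weights~\cite{AK}. Recursive decoding is used for sparse vectors in~\cite{NPR}. Section~\ref{sec:sparse} combines the stabilizer formalism~\cite{Gottesman} with the folding identity behind sparse Hadamard transforms~\cite{CI}.

\section{Approximation accuracy}\label{sec:accuracy}
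\subsection{Key facts}
We use the following standard results; see~\cite{Bhatia} and, for the second,~\cite{PS}.
\begin{itemize}
\item H\"older's inequality for Schatten norms. In particular $\|FG\|_*\leq\|F\|_F\|G\|_F$, and $\|R^{1/4}GR^{1/4}\|_*\leq(\tr R)^{1/2}\|G\|_F$ for $R\succeq0$.
\item The Powers--St{\o}rmer inequality: $\|R^{1/2}-S^{1/2}\|_F^2\leq\|R-S\|_*$ for $R,S\succeq0$.
\item The Golden--Thompson inequality: $\tr e^{R+S}\leq\tr(e^Re^S)$ for symmetric $R,S$.
\item Ky Fan dominance: if $\|F\|_{(k)}\leq\|G\|_{(k)}$ for all $k$, then $\|F\|\leq\|G\|$. Applying it with the largest singular value of $G$ increased by $c\geq0$ shows that
\begin{equation}\label{eq:dom}
\|F\|_{(k)}\leq\|G\|_{(k)}+c\ \text{ for all }k\quad\Longrightarrow\quad\|F\|\leq\|G\|+c .
\end{equation}
\end{itemize}

We also need three elementary properties of the construction. The first is
\begin{equation}\label{eq:bias}
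0\leq\E_g(-1)^{c_g(y)}\leq\mu/Q\qquad(y\neq0).
\end{equation}
Indeed, the average over $\zeta$ is $1$ if $\alpha$ is a root of $\sum_ly_l\alpha^{l-1}$, and $0$ otherwise.

The second is
\begin{equation}\label{eq:design}
\sum_{l\neq i}2^{|\mathcal G_l\cap\mathcal G_i|}\leq6t .
\end{equation}
Choose $c$ with $q^{c-1}\leq t<q^c$, and extend the sequence $\pi_l$ to the next multiple $t'\leq2t$ of $q^{c-1}$. For each value of the coefficient of degree $c-1$ that occurs, the lower $c-1$ coefficients now take all values. So exactly $t'q^{-|\mathcal Z|}$ of the polynomials agree with $\pi_i$ on a given set $\mathcal Z\subseteq\F_q$ with $|\mathcal Z|<c$. If $|\mathcal Z|\geq c$, only $\pi_i$ does. The left side of~\eqref{eq:design} counts the pairs $(l,\mathcal Z)$ with $l\neq i$ and $\pi_l=\pi_i$ on $\mathcal Z$. It is therefore at most $2t(1+1/q)^q<6t$.

The third is that
\begin{equation}\label{eq:gold}
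\text{for $a\neq a'$, all entries of $(HD_a)(HD_{a'})^T$ have modulus at most $2/\sqrt p$.}
\end{equation}
Such an entry is $S/p$, where $S=\sum_x(-1)^{\Tr(cx^3)+w\cdot x}$ and $c=a+a'\neq0$. Squaring and using $\Tr(\alpha)=\Tr(\alpha^2)$ gives $S^2\leq\sum_z|\sum_x(-1)^{\Tr(x^2(cz+c^2z^4))}|$. The inner sum vanishes unless $cz+c^2z^4=0$, so $S^2\leq4p$.

\subsection{Lemmas on the sketch matrices}
Here and in Section~\ref{sec:mergeacc}, $(X_j)$ is the list~\eqref{eq:X} at one level, so that $p\geq8r2^{14t+q}$ by~\eqref{eq:room}. Put $\delta=(\eta/6)^2$.

\begin{lemma}\label{lem:embed}
For every $F\in\R^{p\times k}$ with $k\leq2r$,
\[
\E_j\|F^TX_jX_j^TF-F^TF\|_*\leq\delta\|F\|_F^2 .
\]
\end{lemma}
\begin{proof}
Assume $\|F\|_F=1$. Let $u_{a,x}^T$ be row $x$ of $HD_a$, and $f_{a,x}=F^Tu_{a,x}$. For a binary string $z$ of length at most $t$, let $R(z)$ be the sum of $f_{a,x}f_{a,x}^T$ over the $x$ for which $\phi_s(x)$ begins with $z$. The quantity to be bounded is $\E_{a,s}\sum_{z\in\F_2^t}\|R(z)-2^{-t}R(\emptyset)\|_*$. We have
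\[
R(z)-2^{-t}R(\emptyset)=\sum_{i=1}^t2^{i-t}\big(R(z_1\cdots z_i)-\tfrac12R(z_1\cdots z_{i-1})\big),
\]
so this quantity is at most
\begin{equation}\label{eq:hybrid}
\sum_{i=1}^t\E_{a,s}\sum_{z\in\F_2^{i-1}}\|R(z0)-R(z1)\|_* .
\end{equation}

Fix $i$ and the bits of $s$ outside $\mathcal G_i$, leaving $g=g_i(s)$ free. Put two indices $x=(x',y)$ in the same \emph{cell} if they have the same $x'$, and the same $c_{g_l(s)}(y)$ for all $l<i$ and all $g$. As $g$ varies, $g_l(s)$ takes $2^{|\mathcal G_l\cap\mathcal G_i|}$ values. By~\eqref{eq:design} there are thus at most $2^{7t}$ cells, and they do not depend on $a$ or $g$. For each $g$, the first $i-1$ bits of $\phi_s$ are constant on cells. The conditional average of the $i$th term of~\eqref{eq:hybrid} is therefore at most
\[
\Theta=\E_{a,g}\sum_{\text{cells }\mathcal C}\Big\|\sum_{x\in\mathcal C}(-1)^{c_g(y)}f_{a,x}f_{a,x}^T\Big\|_* .
\]
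Let $R_{a,\mathcal C}=\sum_{x\in\mathcal C}f_{a,x}f_{a,x}^T$, and $v_{a,x}=R_{a,\mathcal C}^{-1/2}f_{a,x}$ for $x\in\mathcal C$, with negative powers taken on the range. Apply H\"older's inequality with $R=R_{a,\mathcal C}$, and then Cauchy--Schwarz with $\sum_{\mathcal C}\tr R_{a,\mathcal C}=1$. This gives
\begin{equation}\label{eq:Theta}
\Theta^2\leq\E_{a,g}\sum_{\mathcal C}\sum_{x,\tilde x\in\mathcal C}(-1)^{c_g(y+\tilde y)}(f_{a,x}^Tv_{a,\tilde x})^2
\leq\frac\mu Q+\E_a\sum_x(f_{a,x}^Tv_{a,x})^2 .
\end{equation}
For the second inequality we used~\eqref{eq:bias}, the fact that distinct indices in a cell have distinct $y$, and the identity $\sum_{x,\tilde x\in\mathcal C}(f_{a,x}^Tv_{a,\tilde x})^2=\tr R_{a,\mathcal C}$.

Let $Y_a$ be the matrix with rows $(u_{a,x}\otimes v_{a,x})^T$, and let $f$ be the unit vector listing the entries of $F$ row by row. The last term of~\eqref{eq:Theta} is $\E_a\|Y_af\|_2^2$. On each cell $\sum_xv_{a,x}v_{a,x}^T\preceq I_k$. Hence $Y_aY_a^T\preceq I$, and the sum over all $x$ is at most $2^{7t}I_k$. By~\eqref{eq:gold}, for $a\neq a'$,
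\[
\|Y_aY_{a'}^T\|_F^2\leq\frac4p\sum_{x,\tilde x}(v_{a,x}^Tv_{a',\tilde x})^2\leq\frac{4k\,2^{14t}}p\leq Q^{-2}.
\]
So the block matrix $(Y_aY_{a'}^T)_{a,a'}$ has spectral norm at most $2$, and $\sum_a\|Y_af\|_2^2\leq2$. We conclude that $\Theta^2\leq(\mu+2)/Q$. Thus~\eqref{eq:hybrid} is at most $\nu\sqrt{(\nu+2)/Q}$, which is at most $\delta$ by~\eqref{eq:param}.
\end{proof}

The next lemma holds for matrices of any rank. Its proof splits the singular values into blocks, as is usual in low-rank recovery~\cite{RFP}.

\begin{lemma}\label{lem:compare}
For every $E\in\R^{p\times p}$,
\begin{align}
\E_j\|X_j^TEX_j\|_*&\leq\|E\|_*,\label{eq:upper}\\
\|E\|_{(r)}&\leq\E_j\|X_j^TEX_j\|_{(r)}+\eta\|E\|_* .\label{eq:lower}
\end{align}
\end{lemma}
\begin{proof}
By~\eqref{eq:iso} and Cauchy--Schwarz, $\E_j\|X_j^Tx\|_2\|X_j^Ty\|_2\leq1$ for unit vectors $x,y$. Summing over the SVD of $E$ gives~\eqref{eq:upper}.

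Let $F$ have at most $2r$ columns, and let $O_j$ be a factor with orthonormal columns in the polar decomposition of $X_j^TF$. Lemma~\ref{lem:embed} and the Powers--St{\o}rmer inequality give
\begin{equation}\label{eq:polar}
X_j^TF=O_j(F^TF)^{1/2}+\Delta_j,\qquad\E_j\|\Delta_j\|_F^2\leq\delta\|F\|_F^2 .
\end{equation}
Write the SVD as $E=\sum_{i\geq0}U_i\Sigma_iV_i^T$, with the singular values in decreasing order and in blocks of size $r$, except possibly the last. Let $P_j,P_j'$ be the orthogonal projectors onto the ranges of $X_j^TU_0$ and $X_j^TV_0$. Their ranks are at most $r$, so
\begin{equation}\label{eq:split}
\|X_j^TEX_j\|_{(r)}\geq\|X_j^TU_0\Sigma_0V_0^TX_j\|_*-\sum_{i\geq1}\|\Sigma_i\|_2\,\|P_jX_j^TU_i\|_F\,\|P_j'X_j^TV_i\|_F .
\end{equation}

For the first term, apply~\eqref{eq:polar} to $U_0\Sigma_0^{1/2}$ and, with primes, to $V_0\Sigma_0^{1/2}$. Then
\[
X_j^TU_0\Sigma_0V_0^TX_j=O_j\Sigma_0O_j'^T+O_j\Sigma_0^{1/2}\Delta_j'^T+\Delta_j(X_j^TV_0\Sigma_0^{1/2})^T .
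\]
The first summand has nuclear norm $\tr\Sigma_0=\|E\|_{(r)}$. Each of the others has average nuclear norm at most $\sqrt\delta\tr\Sigma_0$.

For the sum, apply~\eqref{eq:polar} to $F=[U_0,U_i]$, and write $X_j^TF=[O,\tilde O]+[\Delta,\tilde\Delta]$. Since $\|P_j[O,\tilde O]\|_F^2\leq r=\|O\|_F^2$ and $(I-P_j)(O+\Delta)=0$, we have
\[
\|P_j\tilde O\|_F\leq\|(I-P_j)O\|_F\leq\|\Delta\|_F .
\]
Hence $\E_j\|P_jX_j^TU_i\|_F^2\leq\E_j(\|\Delta\|_F+\|\tilde\Delta\|_F)^2\leq4\delta r$, and likewise for $V_i$. As $r\|\Sigma_i\|_2\leq\tr\Sigma_{i-1}$, the sum in~\eqref{eq:split} has average at most $4\delta\|E\|_*$. Now~\eqref{eq:lower} follows from $2\sqrt\delta+4\delta\leq\eta$.
\end{proof}

\subsection{Accuracy of a merge}\label{sec:mergeacc}
\begin{lemma}\label{lem:merge}
The output $C$ of Algorithm~\ref{alg:merge} satisfies $\|E-C\|_{(r)}\leq4\Phi(E)$ for every $E\in\R^{p\times p}$.
\end{lemma}
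\begin{proof}
By~\eqref{eq:lower} and the triangle inequality,
\begin{equation}\label{eq:two}
\|E-Z\|_{(r)}\leq\Phi(E)+\Phi(Z)\qquad\text{for all }E,Z.
\end{equation}
This settles the case $\beta=0$. Let $\beta>0$, and let $Z^\star$ minimize $\Phi$. We have $\eta\|Z^\star\|_*\leq\Phi(0)$, and~\eqref{eq:upper} gives $\Phi(0)\leq\Phi(Z)/\eta$ for all $Z$. Thus
\begin{equation}\label{eq:scale}
\|Z^\star\|_*\leq\beta,\qquad\Phi(Z^\star)\geq\eta^2\beta .
\end{equation}

The update is $B_{i+1}=B_i-\theta G_i$, where $G_i=\E_jX_jS_jX_j^T+\eta UV^T$ is a subgradient of $\Phi$ at $Z_i$. By~\eqref{eq:iso} and Cauchy--Schwarz, $\|G_i\|_2\leq1+\eta<2$. Define
\[
\Psi(B)=\ln\tr\exp\begin{bmatrix}0&B\\B^T&0\end{bmatrix},
\]
so that $\Psi(0)=\ln(2p)$ and $\Psi(B)\geq\|B\|_2$. For $B=B_i$, the exponential divided by its trace has upper right block $Z_i/(2\beta)$. The Golden--Thompson inequality and the bound $e^{-x}\leq1-x+x^2$ for $|x|\leq1$ therefore give
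\[
\Psi(B_{i+1})\leq\Psi(B_i)-\theta\langle G_i,Z_i\rangle/\beta+4\theta^2 .
\]
On the other hand, $\Psi(B_T)\geq\langle B_T,Z^\star\rangle/\beta=-\theta\sum_i\langle G_i,Z^\star\rangle/\beta$. Summing over $i$,
\begin{equation}\label{eq:regret}
\min_i\Phi(Z_i)-\Phi(Z^\star)\leq\frac1T\sum_i\langle G_i,Z_i-Z^\star\rangle\leq\beta\Big(\frac{\ln(2p)}{\theta T}+4\theta\Big)\leq\frac{\eta^2\beta}2 .
\end{equation}
By~\eqref{eq:scale}, the selected iterate $Z$ has $\Phi(Z)\leq\frac32\Phi(Z^\star)\leq\frac32\Phi(E)$. Finally, $\|Z-[Z]_b\|_{(r)}\leq(r/b)\|Z\|_*\leq\Phi(Z)$ by~\eqref{eq:room}. With~\eqref{eq:two}, this gives $\|E-C\|_{(r)}\leq\Phi(E)+2\Phi(Z)\leq4\Phi(E)$.
\end{proof}

Below we use the lemma only with the constant $5$, which leaves room for rounding errors.

\subsection{Accuracy of the method}
A merge controls only the $r$ largest singular values of the error. The next lemma shows that this is enough for a rank-$r$ truncation.

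\begin{lemma}\label{lem:trunc}
For all $A,\Delta$ and $k$,
$\ \|A-[A+\Delta]_r\|_{(k)}\leq\|A-A_r\|_{(k)}+4\|\Delta\|_{(r)}$.
\end{lemma}
\begin{proof}
Let $Z=A+\Delta$, and let $P,P'$ project onto its leading $r$ left and right singular vectors, so that $[Z]_r=PZ=ZP'$. With $R=(I-P)A(I-P')$,
\[
A-[Z]_r=R-(I-P)\Delta P'-P\Delta .
\]
Each of the last two terms has nuclear norm at most $\|\Delta\|_{(r)}$. The matrix $PAP'+R$ is the mean of $A$ and $(2P-I)A(2P'-I)$, and its two summands have orthogonal row spaces and orthogonal column spaces. Hence
\[
\|PAP'\|_*+\|R\|_{(k)}\leq\|A\|_{(r+k)}=\|A\|_{(r)}+\|A-A_r\|_{(k)} .
\]
It remains to note that $\|PAP'\|_*\geq\|Z\|_{(r)}-\|\Delta\|_{(r)}\geq\|A\|_{(r)}-2\|\Delta\|_{(r)}$.
\end{proof}

We can now prove~\eqref{eq:main}, allowing also for arbitrary errors in the sketch.

\begin{theorem}\label{thm:acc}
Suppose that in each sweep of Algorithm~\ref{alg:main} the matrices at the leaves are formed with errors $\Delta_v$ such that $\E_v\|\Delta_v\|_{(r)}\leq\xi$. Then
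\[
\|A-\hat A\|\leq\|A-A_r\|+\epsilon\|A-A_r\|_*+\tau\|A\|_*+8\cdot5^h\xi .
\]
\end{theorem}
\begin{proof}
In sweep $i$, let $E=A-\hat A^{(i)}$ and $d_i=\|E\|_*$. Let $\varrho_\ell$ be the average of $\|X_v^TEX_v-C_v\|_{(r)}$ over the nodes at level $\ell$, so that $\varrho_h\leq\xi$. By~\eqref{eq:upper}, the average of $\|X_v^TEX_v\|_*$ over any level is at most $d_i$. Lemma~\ref{lem:merge}, applied to $X_v^TEX_v$, gives $\varrho_{\ell-1}\leq5(\varrho_\ell+\eta d_i)$. Hence, by~\eqref{eq:param},
\[
\|E-C_{\rm root}\|_{(r)}\leq5^h\big(\xi+\tfrac54\eta d_i\big)\leq5^h\xi+\tfrac\epsilon8d_i .
\]
Put $\kappa=4\cdot5^h\xi$. Since $\hat A^{(i)}+C_{\rm root}=A+(C_{\rm root}-E)$, Lemma~\ref{lem:trunc} gives
\begin{equation}\label{eq:rec}
\|A-\hat A^{(i+1)}\|_{(k)}\leq\|A-A_r\|_{(k)}+\tfrac\epsilon2d_i+\kappa\qquad\text{for all }k.
\end{equation}
The case $k=p_0$ shows by induction that $d_i\leq2(\|A-A_r\|_*+\kappa)+2^{-i}\|A\|_*$. Insert this into~\eqref{eq:rec} for the last sweep. The excess over $\|A-A_r\|_{(k)}$ is then at most $\epsilon\|A-A_r\|_*+\tau\|A\|_*+2\kappa$. Passing to the leading $m\times n$ block does not increase Ky Fan norms, and~\eqref{eq:dom} completes the proof.
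\end{proof}

\section{Implementation}\label{sec:implementation}
\subsection{A sparse form of the sketch}\label{sec:sparse}
Updating the cores directly would cost at least $mr$ operations per entry of $A$. We now show that the same information can be held in tables of the CountSketch type.

A leaf $v$ is specified by a sequence $\omega=(a_1,s_1,\dots,a_h,s_h)$ and a string $z=(z_1,\dots,z_h)$. By~\eqref{eq:X},
\[
X_v^T=\sqrt{p_0/b}\,(e_z^T\otimes I_b)W_\omega,\qquad
W_\omega=(I\otimes W_{a_h,s_h})\cdots(I\otimes W_{a_2,s_2})W_{a_1,s_1}.
\]
So the cores belonging to $\omega$ are $p_0/b$ times the diagonal $b\times b$ blocks of $W_\omega AW_\omega^T$. There are $J^h$ sequences $\omega$.

\begin{lemma}\label{lem:sparse}
For each $\omega$ there is a table of $p_0b$ counters with the following properties.
\begin{enumerate}
\item[\rm(i)] Each counter is a signed sum of entries of $A$, and each entry occurs in at most one counter. Its address and sign are computable in $\nu^{O(1)}$ operations.
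\item[\rm(ii)] The cores belonging to $\omega$ are obtained from the table by an orthogonal transformation and multiplication by a scalar at most $p_0/b$. This map and its inverse can be applied in $p_0b\,\nu^{O(1)}$ operations.
\end{enumerate}
\end{lemma}
\begin{proof}
For $d,w\in\F_2^\nu$ define the real Pauli matrix $P_{d,w}$ by $P_{d,w}e_x=(-1)^{w\cdot x}e_{x+d}$. Then
\begin{equation}\label{eq:pauli}
\langle P_{d,w},A\rangle=\sum_x(-1)^{w\cdot x}A_{x+d,x}.
\end{equation}
Each factor of $W_{a,s}$ permutes the Pauli matrices of its own size, up to sign. Indeed, $\Pi_se_x=e_{Rx}$ for an invertible binary matrix $R$. The function $\chi(x)=\Tr(ax^3)$ satisfies $\chi(x+d)=\chi(x)+\chi(d)+x\cdot R'd$ for a binary matrix $R'$, because $\Tr(ax^2d+axd^2)$ is bilinear over $\F_2$. Direct computation gives
\begin{gather*}
\Pi_s^TP_{d,w}\Pi_s=P_{R^{-1}d,\,R^Tw},\qquad
HP_{d,w}H=(-1)^{d\cdot w}P_{w,d},\\
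D_aP_{d,w}D_a=(-1)^{\chi(d)}P_{d,\,w+R'd}.
\end{gather*}
Since $P_{d,w}$ is a Kronecker product over the bits, the matrices $I\otimes W_{a,s}$ act in the same way on the trailing bits of $d$ and $w$. Therefore
\[
W_\omega^TP_{d,w}W_\omega=\pm P_{\psi(d,w)}
\]
for an invertible linear map $\psi$ of $\F_2^{2\nu}$. The sign and $\psi(d,w)$ are computable in $\nu^{O(1)}$ operations.

Let $\mathcal B\subseteq\F_2^\nu$ be the subspace supported on the last $\log b$ bits. The diagonal blocks of $W_\omega AW_\omega^T$ consist of its entries $(x+d,x)$ with $d\in\mathcal B$. Inverting~\eqref{eq:pauli},
\begin{equation}\label{eq:inv}
(W_\omega AW_\omega^T)_{x+d,x}=\frac1{p_0}\sum_w\pm(-1)^{w\cdot x}\langle P_{\psi(d,w)},A\rangle,
\end{equation}
where the signs $\pm$ do not depend on $x$. So we need the coefficients~\eqref{eq:pauli} on the set $\mathcal V=\psi(\mathcal B\times\F_2^\nu)$, which has $p_0b$ elements.

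The point is that $\mathcal V$ is a linear subspace. Let $\mathcal D$ be its projection on the first component. Let the rows of $K\in\F_2^{k\times\nu}$ be a basis of $\{w:(0,w)\in\mathcal V\}$, and choose a linear map $L$ with $(d,Ld)\in\mathcal V$ for $d\in\mathcal D$. These are found by Gaussian elimination over $\F_2$. Then
\[
\mathcal V=\{(d,\,Ld+K^Tc):d\in\mathcal D,\ c\in\F_2^k\},\qquad|\mathcal D|\,2^k=p_0b .
\]
Define the table by
\begin{equation}\label{eq:table}
\mathsf T(d,y)=\sum_{x:\,Kx=y}(-1)^{x\cdot Ld}A_{x+d,x},\qquad d\in\mathcal D,\quad y\in\F_2^k .
\end{equation}
The entry $A_{\tilde x,x}$ occurs only in $\mathsf T(\tilde x+x,Kx)$, and only if $\tilde x+x\in\mathcal D$. This proves (i). By~\eqref{eq:pauli},
\[
\langle P_{d,\,Ld+K^Tc},A\rangle=\sum_y(-1)^{c\cdot y}\,\mathsf T(d,y).
\]
Thus the cores are obtained by Hadamard transforms of length $2^k$, a signed permutation, and the Hadamard transforms~\eqref{eq:inv} of length $p_0$. The overall scale factor is $(p_0/b)\sqrt{2^k/p_0}\leq p_0/b$. This proves (ii).
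\end{proof}

The algorithm stores only the tables~\eqref{eq:table}, and converts them to cores when an approximation is requested. If each table has an error of Euclidean norm at most $\xi_0$, then the errors in the cores satisfy $\E_v\|\Delta_v\|_F^2\leq(p_0/b)\xi_0^2$. Since $r\leq b$, Theorem~\ref{thm:acc} then applies with $\xi=\sqrt{p_0}\,\xi_0$.

\subsection{Operation count}
We now complete the proof of Theorem~\ref{thm:main}. By~\eqref{eq:param}, each of $\nu$, $1/\eta$ and $T$ is $O(J)$.

By Lemma~\ref{lem:sparse}, the sketch has $J^hp_0b$ numbers and an entry is processed in $J^h\nu^{O(1)}$ operations. Initialization and conversion to cores cost $J^hp_0b\,\nu^{O(1)}$. This includes constructing the finite fields, by exhaustive search for irreducible polynomials of degree at most $\nu$.

The SVD of a $p\times p$ matrix given by factors with $k$ columns costs $O(pk^2)$. One takes QR factorizations of the factors, or forms the matrix if $k>p$. Consider a merge in dimension $p$ with $N=2^tJ$ children. The factors of $B_i$ gain at most $Nr$ columns per step, so those of $B_i$ and $Z_i$ have at most $k=TNr$ columns. One step requires
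\begin{itemize}
\item $O(Jpk\nu)$ operations to apply all $W_{a,s}$ to the factors of $Z_i$, and all $X_j$ to those of $S_j$;
\item $O(N\cdot2^{-t}p\cdot(k+b)^2)$ operations for the SVDs in line 4, which also give $\Phi(Z_i)$;
\item $O(pk^2)$ operations for the SVD of $B_i$.
\end{itemize}
A merge therefore costs $J^{O(1)}4^tpb^2$. The dimensions of the nodes at level $\ell$ add up to $J^\ell p_0$. The cores of $\hat A^{(i)}$ are formed from its factors in $O(J^hp_0r(h\nu+b))$ operations, and the truncation at the root costs $O(p_0b^2)$. Hence one sweep costs
\[
J^{O(\bar h)}\,4^{t_{\max}}\,mb^2,\qquad t_{\max}=\max_\ell t_\ell,
\]
with $t_{\max}=0$ if $h=0$.

By~\eqref{eq:param}, $q=O(\bar h+\log(\nu/\epsilon))$, so $\log J^{\bar h}=O(\bar h^3+\bar h\log^2(\nu/\epsilon))$. Also $b_0\leq16r2^q$. In schedule (a), $t_{\max}=O(\nu^{3/4})$ and the stopping rule gives $b<b_02^{14\lceil\nu^{3/4}\rceil}$. In schedule (b), $4^{t_{\max}}\leq(m/r)^\gamma$ and $b<b_02^{2/\gamma}$. Substituting $\bar h$ gives the stated values of $\Lambda$ and $\Gamma$. \hfill$\square$

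\section{Numerical stability}\label{sec:stability}
The cores can be as ill-conditioned as in GN, but here they are never inverted. Nor are accurate singular vectors needed, since they serve only as approximate subgradients.

We use the standard floating-point model with unit roundoff $u$, without overflow or underflow, and with elementary functions evaluated to relative accuracy $O(u)$. Following the convention of~\cite{Nak}, $\epsilon_*$ denotes any scalar or matrix of norm at most $(m\Lambda)^{O(1)}u$. We take $\Lambda\geq J$, so that $N$, $T$, $1/\eta$ and $5^h$ are all $(m\Lambda)^{O(1)}$.

The matrices $C_v$, $B_i$, $Z_i$ and $\hat A^{(i)}$ are stored as computed SVDs, and sums are formed by concatenating factors, with the singular values placed in the left factor. We assume that the SVD of a product $FG^T$ is computed stably, in the following sense. The computed singular vectors are within $\epsilon_*$ of matrices $U,V$ with orthonormal columns, and the computed $\Sigma$ satisfies
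\begin{equation}\label{eq:svd}
U\Sigma V^T=FG^T+\epsilon_*\|F\|_2\|G\|_2 .
\end{equation}
Householder QR of $F$ and $G$, followed by a backward stable SVD, has this property~\cite[Ch.~19]{Higham}.

\begin{theorem}\label{thm:stab}
Under these assumptions there is a constant $c$ such that the following holds. If $u\leq(m\Lambda)^{-c}$ and each entry of $A$ is presented once, then the computed $\hat A$ satisfies
\[
\|A-\hat A\|\leq\|A-A_r\|+\epsilon\|A-A_r\|_*+\big(\tau+(m\Lambda)^cu\big)\|A\|_* .
\]
\end{theorem}
\begin{proof}
Consider first a merge. Let $\Phi$ and $\beta$ be defined exactly from the stored inputs $C_j$. Then $\|C_j\|_2\leq N\beta$, and $\beta$ is computed with relative error $\epsilon_*$. The case $\beta=0$ involves no rounding, so assume $\beta>0$.

At step $i$, define $B_i=U\Sigma V^T$ using the exactly orthonormal matrices in~\eqref{eq:svd}, and define $Z_i$ from it by the exact formula. The stored iterate is $Z_i+\epsilon_*\beta$. By~\eqref{eq:svd}, the computed $S_j$ is within $\epsilon_*$ of a subgradient of $\|\cdot\|_{(r)}$ at a matrix $X_j^TZ_iX_j-C_j+\epsilon_*\beta$. Let $G_i$ be formed from these subgradients as in Lemma~\ref{lem:merge}. Then $\|G_i\|_2\leq1+\eta$ and
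\[
\Phi(Z^\star)\geq\Phi(Z_i)+\langle G_i,Z^\star-Z_i\rangle-\epsilon_*\beta .
\]
By induction $\|B_i\|_2\leq2\theta i$, and $B_{i+1}=B_i-\theta\tilde G_i$ with $\tilde G_i=G_i+\epsilon_*$ and $\|\tilde G_i\|_2\leq2$. The argument with $\Psi$ uses only these last relations, so it applies to $\tilde G_i$. Hence~\eqref{eq:regret} holds with an additional $\epsilon_*\beta$. The values $\Phi(Z_i)$ and the output are also computed with errors $\epsilon_*\beta$. For every $E$, the computed output therefore satisfies
\[
\|E-C\|_{(r)}\leq4\Phi(E)+\epsilon_*\beta\leq5\Phi(E),
\]
by~\eqref{eq:scale}, once $c$ is large enough. This is the inequality used in Theorem~\ref{thm:acc}.

Now consider sweep $i$, and suppose inductively that $d_i\leq3\|A\|_*$. Each counter is a sum of at most $p_0$ entries of $A$, and all subsequent transforms are products of scaled orthogonal steps. So the matrices at the leaves have errors $\epsilon_*\|A\|_*$. The proof of Theorem~\ref{thm:acc} then shows that $\|C_{\rm root}\|_2=O(\|A\|_*)$. By~\eqref{eq:svd}, the computed $\hat A^{(i+1)}$ is within $\epsilon_*\|A\|_*$ of an exact rank-$r$ truncation of $\hat A^{(i)}+C_{\rm root}+\epsilon_*\|A\|_*$. Thus~\eqref{eq:rec} holds with $\kappa=\epsilon_*\|A\|_*$. For large $c$ this gives $d_{i+1}\leq3\|A\|_*$, completing the induction. The rest of the proof of Theorem~\ref{thm:acc} is unchanged, and the final SVD adds $\epsilon_*\|A\|_*$.
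\end{proof}

For fixed $\epsilon$, a precision of $O(\log(m/\tau))$ bits thus gives~\eqref{eq:main} with $2\tau$ in place of $\tau$. No assumption is made on gaps between singular values or on the distribution of the rounding errors.

\section{Updating and downdating the matrix}
Since the sketch is linear, the update $A\leftarrow A+E$ costs $\Lambda\nnz(E)$ operations, and rows or columns can be inserted and removed within the chosen dimensions. The bound~\eqref{eq:main} holds for every matrix. In exact arithmetic it therefore holds after any number of updates, even if they are chosen with knowledge of the sketch and of all earlier outputs.

When whole rows are inserted and deleted, sketching $A^TA$ gives a subspace that is near-optimal in the Frobenius norm. This is the type of guarantee provided by Frequent Directions~\cite{FD}, which does not allow deletions.

\begin{corollary}
Let $A$ have $n\geq4$ columns and any number of rows, and let $\Lambda,\Gamma$ be as in Theorem~\ref{thm:main} with $m=n$. There is a deterministic sketch of $\Lambda nr$ numbers in which a given row with $s$ nonzeros can be inserted or deleted in $\Lambda\min(s^2,nr)$ operations. At any time one can compute from it, in $\Lambda\Gamma nr^2\log(2/\tau)$ operations, a matrix $V$ with at most $r$ orthonormal columns such that, in exact arithmetic,
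\[
\|A-AVV^T\|_F^2\leq(1+\epsilon)\|A-A_r\|_F^2+\tau\|A\|_F^2 .
\]
\end{corollary}
\begin{proof}
Keep the sketch of $G=A^TA$. A row $a^T$ changes $G$ by $\pm aa^T$. This can be processed as $s^2$ entry updates, or by forming its cores from the vectors $W_\omega a$ and applying the inverse map of Lemma~\ref{lem:sparse}. Let $V$ hold the left singular vectors of the output $\hat G$. Then
\[
\|A-AVV^T\|_F^2=\tr\big((I-VV^T)(G-\hat G)\big)\leq\|G-\hat G\|_* .
\]
Now apply~\eqref{eq:main}, noting that $\|G-G_r\|_*=\|A-A_r\|_F^2$ and $\|G\|_*=\|A\|_F^2$.
\end{proof}

In particular, if each row has $n^{o(1)}$ nonzeros, $\epsilon$ is fixed and $\tau=n^{-O(1)}$, this subspace is found in $n^{o(1)}(\nnz(A)+nr^2)$ operations.

\end{document}
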